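# LAST-ITERATE RATES OF HYBRID INEXACT BCD FOR HYPERSPECTRAL SUPER-RESOLUTION WITH GENERIC DATA

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Hyperspectral super-resolution (HSR) can be posed as a non-convex structured matrix factorization problem. Wu, Chan, Wai, Ma and Fu solve it by inexact block coordinate descent (BCD), updating each factor by a proximal gradient (PG) or a Frank-Wolfe (FW) step. They give an $\mathcal O(1/\sqrt k)$ rate for the FW gap. We prove faster rates that hold at every iterate, not just at the best one. They apply to almost all data and to every starting point, provided that the limiting fit cannot be produced with a 0–1 matrix as an FW-updated factor. An arbitrarily small step-size safeguard removes this proviso.

With two FW blocks, the gap is $\mathcal O(1/k)$. With one PG and one FW block, it is $\mathcal O(k^{-1/2-\gamma})$ for some $\gamma>0$. If in addition the PG block converges, or its active set settles, the gap either decays geometrically or has exact order $1/k$. The order $1/k$ cannot be improved on an open set of data.

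***Index Terms*—** Hyperspectral super-resolution, Frank-Wolfe method, block coordinate descent, last-iterate convergence, error bound

## 1. INTRODUCTION

Hyperspectral super-resolution (HSR) fuses a multispectral (MS) image, which has few bands, with a hyperspectral (HS) image, which has few pixels. One established formulation fits both images by a structured low-rank factorization [1]. Wu *et al.* [2] attack it by hybrid inexact block coordinate descent (HiBCD), in which each factor takes a single proximal gradient (PG) or Frank-Wolfe (FW) step per iteration. Their main theorem asserts convergence to stationarity at the rate $\mathcal O(1/\sqrt k)$ in the FW gap. The journal version [3] supplies the analysis and adds extrapolation.

The same rate is the standard guarantee for non-convex FW [4] and its block versions [5]. It refers to the smallest gap among the first $k$ iterates. Even for convex problems, the classical $\mathcal O(1/k)$ gap bounds are of this best-iterate type [6, 7]. Last-iterate bounds were recently obtained in [8], for variational inequalities with a unique solution and prescribed step sizes.

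Faster non-convex rates usually come from the Kurdyka-Łojasiewicz (KL) inequality. That theory covers BCD with PG steps only [9, 10] and FW variants that obey an angle condition [11], and KL exponents at global minima of unconstrained factorizations are computed in [12]. Plain FW steps fall outside it because they zigzag near the boundary [13]. Generic linear perturbations of a semialgebraic objective give isolated, strictly complementary stationary points [14]. Perturbing the measured images does not have this effect, since a factorization can remain non-unique.

In this paper we study the three schemes of [2] that contain an FW block. For almost all data, and under the conditions of Theorem 1 below, we replace the best-iterate rate $\mathcal O(1/\sqrt k)$ by the last-iterate rate $\mathcal O(1/k)$. An $\mathcal O(1/k)$ rate for the objective is not enough for this purpose, because it still permits occasional spikes of height $1/\sqrt k$ in the gap.

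We exclude spikes in two stages. First, for generic data, the FW gap bounds the error of the fitted images linearly. This reduces the analysis to a bilinear model. Second, we use the fact that FW steps only increase the suitably rescaled weights of the vertices. We assume neither isolated stationary points nor strict complementarity.

Throughout, $\|\cdot\|$ is the Euclidean or Frobenius norm, $e_v$ is a unit vector, and vector inequalities are entrywise. The projection onto a set $\mathcal U$ is $\Pi_{\mathcal U}$, and its normal cone at $u$ is $\mathcal N_{\mathcal U}(u)$. We write $a_k\lesssim b_k$ if $a_k\le Cb_k$ for all large $k$. Constants $C$ may change from line to line. They may depend on the data and the run, but never on iteration indices.

## 2. PROBLEM STATEMENT

An image $X\in\mathbb R^{M\times L}$ is observed through
$$Y_{\rm M}=FX+V_{\rm M},\qquad Y_{\rm H}=XG+V_{\rm H},$$
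where $F$ and $G$ are known and $V_{\rm M},V_{\rm H}$ are noise. It is modeled as $X=AS$ with
$$A\in\mathcal A=[0,1]^{M\times N},\qquad S\in\mathcal S=\{S\in\mathbb R^{N\times L}: S\ge0,\ \mathbf 1^TS=\mathbf 1^T\}.$$
The vertices of $\mathcal A$ and $\mathcal S$ are the 0–1 matrices they contain.

Put $x=(A,S)$, $\mathcal X=\mathcal A\times\mathcal S$ and $y=(Y_{\rm M},Y_{\rm H})$. We call $c(x)=(FAS,ASG)$ the *fit*. The problem of [2] is
$$\min_{x\in\mathcal X}\ f(x)=\tfrac12\|c(x)-y\|^2. \tag{1}$$
Its FW gap is
$$g(x)=\max_{x'\in\mathcal X}\langle\nabla f(x),x-x'\rangle=g_A(x)+g_S(x),$$
where $g_A,g_S\ge0$ are the contributions of the two blocks. The gap is Lipschitz on $\mathcal X$ and vanishes exactly at the stationary points.

## 3. LAST-ITERATE RATES FOR INEXACT BCD

### 3.1. The Schemes

An iteration $x^{k-1}\to x^k$ updates $S$ and then $A$. Let $u\in\mathcal U$ be the block being updated at the current point $x$. With the other block fixed, we have $c(x)=Tu$ for a linear map $T$. Fix $\delta\ge0$.

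The PG step is
$$u^+=\Pi_{\mathcal U}\big(u-\nabla_uf(x)/\beta\big),\qquad \beta=\lambda_u+\delta. \tag{2}$$
Here $\lambda_u$ is the block Lipschitz constant of [2, Lemma 1], and we set $\beta=1$ if $\lambda_u+\delta=0$. We only use that $\lambda_u$ is bounded on $\mathcal X$ and that $\|T\Delta\|^2\le\lambda_u\|\Delta\|^2$ for all $\Delta$.

The FW step picks any vertex $v$ minimizing $\langle\nabla_uf(x),\cdot\rangle$ over $\mathcal U$ and sets
$$u^+=u+\alpha(v-u),\qquad \alpha=\min\{1,g_u(x)/\kappa\},\qquad \kappa=\|T(v-u)\|^2+\delta, \tag{3}$$
with $\alpha=0$ if $g_u(x)=0$.

For $\delta=0$ these are the updates of [2], including its exact line search. A positive $\delta$ is an optional safeguard. Each block keeps its rule throughout the run. We say *FWiBCD* when both blocks use (3), and *hybrid* when exactly one does. Write $g_k=g(x^k)$.

### 3.2. Convergence Guarantees

The following is the benchmark. Our proofs do not use it.

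**Fact 1** ([2, Theorem 1]; see also [3]) *The limit points of HiBCD are stationary for Problem (1), and $\min_{l\le k}g_l=\mathcal O(1/\sqrt k)$.*

Our result is as follows.

**Theorem 1** *Fix $F$, $G$ and $N$. There is a nonzero polynomial $\pi$ such that the following holds whenever $\pi(y)\ne0$. Run FWiBCD or either hybrid from any $x^0\in\mathcal X$. Then $c(x^k)$ converges to a limit $z$. Assume that*

**(ND)** *$\delta>0$, or $z\ne c(x)$ for every $x\in\mathcal X$ in which an FW block is a 0–1 matrix.*

*Then $\min_{l\le k}g_l=\mathcal O(1/k)$ and $\|c(x^k)-z\|=\mathcal O(g_k)$. Moreover:*

*(a) For FWiBCD, $g_k=\mathcal O(1/k)$.*

*(b) For a hybrid, suppose that the PG block converges, or that its set of active constraints is eventually constant. Then either $g_k=\mathcal O(\rho^k)$ for some $\rho\in(0,1)$, or $g_k=\Theta(1/k)$.*

*(c) For a hybrid, without the hypothesis in (b), $g_k=\mathcal O(k^{-1/2-\gamma})$ for some $\gamma>0$.*

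The condition $\pi(y)\neq0$ holds with probability one if the noise has a joint density, whatever the true image is. The starting point may depend on the data.

Condition (ND) is mild. The scheme called HiBCD in the experiments of [2] uses FW for $S$ and PG for $A$. For that scheme, (ND) holds as soon as the limiting MS fit has more than $N$ distinct pixels.

The bounds are asymptotic. Their constants, including $\rho$ and $\gamma$, may depend on the data and the run.

## 4. PROOF OF THEOREM 1

### 4.1. An Error Bound for the Fit

We use quantifier elimination, semialgebraic choice and analytic cell decomposition [15]. We also use Pawłucki's Puiseux theorem with parameters [16], which after a cell decomposition takes the following form.

**Fact 2** *Let $U$ be an open ball and let $\varphi:U\times(0,1)\to\mathbb R^n$ be bounded and semialgebraic. There are an open ball $U'\subset U$, an integer $p\ge1$ and $\epsilon>0$ such that $(y,t)\mapsto\varphi(y,t^p)$ extends analytically from $U'\times(0,\epsilon)$ to $U'\times(-\epsilon,\epsilon)$.*

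**Lemma 1** *There is a nonzero polynomial $\pi$ with the following property. If $\pi(y)\ne0$, then for every $z$ there is $t>0$ such that*
$$g(x)\ge t\,\|c(x)-z\|\quad\text{for all }x\in\mathcal X\text{ with }\|c(x)-z\|<t.$$

*Proof.* Write $f_y,g_y$ to show the dependence on the data. The set of $y$ for which the conclusion fails is semialgebraic. If it has empty interior, it lies in the zero set of a nonzero polynomial, as required.

Suppose instead that it contains a ball $U$. Semialgebraic choice gives $z(y)$ and $x(y,t)\in\mathcal X$, for $y\in U$ and $0<t<1$, with
$$0<\|c(x(y,t))-z(y)\|<t,\qquad g_y(x(y,t))<t\,\|c(x(y,t))-z(y)\|. \tag{4}$$
Replacing $x(y,t)$ by $x(y,t^p)$ preserves (4). By Fact 2 we may therefore assume that $x$ is analytic on $U\times(-\epsilon,\epsilon)$. Then $z(y)=c(x(y,0))$.

A nonzero analytic map on this set equals $t^a\phi(y,t)$ with $\phi$ analytic and $\phi(\cdot,0)\not\equiv0$. After shrinking $U$, the map $\phi(\cdot,0)$ vanishes nowhere. Apply this to $c(x(y,t))-z(y)$, and let $a\ge1$ be its order. By (4),
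$$g_y(x(y,t))=\mathcal O(t^{a+1})\quad\text{as }t\downarrow0,\text{ for each }y\in U.$$

Describe $\mathcal X$ by finitely many affine inequalities $s(x)\ge0$, writing each equality as two inequalities. Factor in the same way each slack $s(x(y,t))$ that is not identically zero. For fixed $y$ and small $t>0$, every slack then satisfies
$$|\partial_{y_i}s|+|t\,\partial_ts|\le Cs.$$
Thus $x\pm\xi/C\in\mathcal X$ for $\xi=\partial_{y_i}x$ and for $\xi=t\,\partial_tx$. For these directions, the definition of the gap gives
$$|\langle\nabla f_y(x),\xi\rangle|\le Cg_y(x)=\mathcal O(t^{a+1}). \tag{5}$$

Consider the analytic function $\psi(y,t)=f_y(x(y,t))$. By (5), $t\,\partial_t\psi=\mathcal O(t^{a+1})$ for every $y\in U$. Its Taylor coefficients of orders $1,\dots,a$ in $t$ therefore vanish identically in $y$. Hence
$$\nabla_y\psi(y,t)-\nabla_y\psi(y,0)=\mathcal O(t^{a+1}).$$
On the other hand, the chain rule and (5) give
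$$\nabla_y\psi(y,t)=y-c(x(y,t))+\mathcal O(t^{a+1}).$$
Together these yield $c(x(y,t))-z(y)=\mathcal O(t^{a+1})$, which contradicts the definition of $a$. ∎

### 4.2. Basic Estimates

From now on $\pi(y)\ne0$. Put
$$r_k=\big(f(x^{k-1})-f(x^k)\big)^{1/2}.$$
For an FW block, let $\alpha_k$ and $v_k$ be the step size and the vertex used in passing from $x^{k-1}$ to $x^k$.

**Lemma 2** *No block update increases $f$, and $c(x^k)$ converges to some $z$. Let $h_k=f(x^k)-\frac12\|z-y\|^2=\sum_{l>k}r_l^2$. Under (ND),*
$$\alpha_k+\|x^k-x^{k-1}\|\lesssim r_k, \tag{6}$$
$$h_k\lesssim\|c(x^k)-z\|\lesssim g_k\lesssim r_k,\qquad h_k\lesssim1/k. \tag{7}$$
*A PG block $u$ also satisfies*
$$\operatorname{dist}\big(-\nabla_uf(x^k),\mathcal N_{\mathcal U}(u^k)\big)\lesssim r_k. \tag{8}$$

*Proof.* Consider one block update, with displacement $\Delta$ and objective decrease $d$. For an FW step, $\alpha\kappa\le g_u(x)$, so
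$$d\ge\tfrac12\alpha g_u(x)\ge\tfrac12\alpha^2\kappa.$$
For a PG step,
$$d\ge\max_{u'\in\mathcal U}\Big\{\langle\nabla_uf(x),u-u'\rangle-\tfrac\beta2\|u-u'\|^2\Big\}\ge\tfrac\beta2\|\Delta\|^2.$$
In this maximum we may take $u'$ on the segment from $u$ to an FW vertex. Since $\kappa$, $\beta$ and $g_u$ are bounded, both rules give
$$g_u(x)^2\le Cd,\qquad \|T\Delta\|^2\le2d.$$

For fixed $A$, the quantity
$$g_S(A,S)=\max_{S'\in\mathcal S}\langle c(A,S)-y,\ c(A,S)-c(A,S')\rangle$$
is a Lipschitz function of $c(A,S)$, uniformly in $A$. The intermediate point $\tilde x^k=(A^{k-1},S^k)$ therefore satisfies $g(\tilde x^k)\lesssim r_k\to0$. The change of the fit in each block update also tends to zero.

Let $z$ be an accumulation point of $c(\tilde x^k)$, and take $t$ from Lemma 1. For large $k$, that lemma forbids $t/2\le\|c(\tilde x^k)-z\|<t$, and the increments are too small to jump over this shell. So the sequence eventually stays within $t/2$ of $z$. Lemma 1 then gives $c(\tilde x^k)\to z$, and hence $c(x^k)\to z$.

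Under (ND), $\kappa$ and $\beta$ are eventually bounded away from zero. This is clear if $\delta>0$. If $\delta=0$, the fits with a 0–1 FW block form a compact set that misses $z$, which bounds $\kappa$ below. That set contains $0$, so $z\ne0$, and $\|c(x)\|^2\le\beta\|u\|^2$ bounds $\beta$ below.

The two descent inequalities now give (6). Since $g$ is Lipschitz, it follows that $g_{k-1}+g_k\lesssim r_k$. With Lemma 1, this proves the first chain in (7). It also gives $h_{k+1}\le h_k-h_k^2/C$, so $h_k\lesssim1/k$. Finally, (8) follows from (6) and the inclusion $-\nabla_uf(x)-\beta\Delta\in\mathcal N_{\mathcal U}(u^+)$. ∎

Assume (ND) for the rest of this section. Upper bounds on $g_k$ will follow from upper bounds on $r_k$. We prepare three tools.

**Excursions.** Let $W_k$ be the set of integers in $[k/2,2k]$. For $i<j$, put
$$D(i,j)=\sum_{l=i+1}^jr_l^2=h_i-h_j,\qquad\tau(i,j)=\sum_{l=i+1}^jr_l.$$
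By (7), $\sum_{l\in W_k}r_l^2\lesssim1/k$, and so $\sum_{l\in W_k}r_l\lesssim1$. It also follows that there is $R_0\ge1$ such that, for large $k$, the window $W_k$ contains indices on both sides of $k$ with $r_l\le R_0/k$. In particular, $\min_{l\le k}g_l=\mathcal O(1/k)$.

Suppose that $R_0/k\le\eta<r_k$. Let $i<k<j$ be the indices nearest to $k$ with $r_i,r_j\le\eta$. They lie in $W_k$, and we call $(i,j)$ the *$\eta$-excursion* around $k$. Since $r_l>\eta$ for $i<l<j$ and $\eta r_j\le r_k^2$, we have
$$r_k^2\le D(i,j),\qquad\eta\,\tau(i,j)\le2D(i,j). \tag{9}$$

**Vertex weights.** Choose $k_0$ such that $\alpha_k\le1/2$ for $k>k_0$. Write an FW block at time $k_0$ as a convex combination of the vertices, with weight vector $w^{k_0}$. At later times it is represented by the weights
$$w^k=(1-\alpha_k)w^{k-1}+\alpha_ke_{v_k}.$$
With $\mu_k=\prod_{l=k_0+1}^k(1-\alpha_l)$, we obtain
$$w^k/\mu_k-w^{k-1}/\mu_{k-1}=(\alpha_k/\mu_k)\,e_{v_k}\ge0. \tag{10}$$
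By (6), $\mu_j/\mu_i\ge\exp(-C\tau(i,j))$. Consequently
$$\frac{\mu_{2k}}{\mu_k}\ge\exp\big(-C\sqrt{kh_k}\big),\qquad \mu_i\le C\mu_j,\quad w^i\le Cw^j\quad(i\le j\text{ in }W_k). \tag{11}$$

**The bilinear model.** Let $q(x)=\langle z-y,c(x)-z\rangle$. This function is affine in each block, and
$$f(x)-\tfrac12\|z-y\|^2=q(x)+\tfrac12\|c(x)-z\|^2.$$
Hence (7) gives
$$h_k=q(x^k)+\mathcal O(r_k^2),\qquad|q(x^k)|+\|\nabla f(x^k)-\nabla q(x^k)\|\lesssim r_k. \tag{12}$$
Expanding $q$ in one block and using $g_k\lesssim r_k$, we get
$$q(A,S^k)\ge-Cr_k,\qquad q(A^k,S)\ge-Cr_k\qquad(A\in\mathcal A,\ S\in\mathcal S). \tag{13}$$

### 4.3. Two Frank-Wolfe Blocks

A tall spike in $r_k$ would produce many nested excursions. The next lemma bounds their number. It does not require convexity.

**Lemma 3** *Let $H\in\mathbb R^{n\times n}$ be symmetric, let $Q(\omega)=\frac12\omega^TH\omega$, and let $\theta\in(0,1]$. Consider vectors*
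$$\xi_1\le\dots\le\xi_J\le\zeta_J\le\dots\le\zeta_1,\qquad\xi_J\ne\zeta_J,$$
*and positive numbers $\epsilon_1,\dots,\epsilon_J$ with $\epsilon_{s+1}\ge2\epsilon_s/\theta$. Suppose that, for every $s$,*
$$H\xi_s\ge-\epsilon_s\mathbf 1,\qquad H\zeta_s\ge-\epsilon_s\mathbf 1,\qquad Q(\zeta_s)-Q(\xi_s)\le-\theta\epsilon_s\|\zeta_s-\xi_s\|_1.$$
*Then $J$ is bounded by a number that depends only on $n$ and $\theta$.*

*Proof.* Put $\Delta_s=\zeta_s-\xi_s$ and $d_s=\Delta_s/\|\Delta_s\|_1$. For $\xi_s\le\omega\le\zeta_s$, the symmetry of $H$ gives
$$\omega^TH\Delta_s+\epsilon_s\|\Delta_s\|_1=(\zeta_s-\omega)^T(H\xi_s+\epsilon_s\mathbf 1)+(\omega-\xi_s)^T(H\zeta_s+\epsilon_s\mathbf 1).$$
All four vectors on the right are nonnegative. The right side therefore lies between $0$ and
$$\Delta_s^TH(\xi_s+\zeta_s)+2\epsilon_s\|\Delta_s\|_1\le2\epsilon_s\|\Delta_s\|_1.$$
Here we used $\Delta_s^TH(\xi_s+\zeta_s)=2Q(\zeta_s)-2Q(\xi_s)\le0$. Thus $|\omega^THd_s|\le\epsilon_s$.

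Define $p_t=\mathbf 1+H(\xi_t+\zeta_t)/(2\epsilon_t)\ge0$. The hypothesis on $Q$, and the last bound with $\omega=(\xi_t+\zeta_t)/2$, give
$$p_t^Td_t\le1-\theta,\qquad|p_t^Td_s-1|\le\theta/2\quad(s<t). \tag{14}$$

By the Erdős-Szekeres theorem [17], any $m^2+1$ real numbers contain a monotone subsequence of length $m+1$. Apply it once for each coordinate. If $J$ is large enough in terms of $n$ and $\theta$, we obtain more than $\lceil4/\theta\rceil^n$ indices along which every coordinate of $d_s$ is monotone. Let $s_0$ be the first of them.

A nonincreasing coordinate $l$ stays in $[0,(d_{s_0})_l]$. Cut this interval into $\lceil4/\theta\rceil$ equal parts. Two of our indices $s<t$ fall in the same part for all such coordinates. They satisfy
$$d_s-d_t\le(\theta/4)\,d_{s_0},$$
since this inequality is automatic in the nondecreasing coordinates. Now (14) yields
$$\theta/2\le p_t^T(d_s-d_t)\le(\theta/4)\,p_t^Td_{s_0}\le3\theta/8,$$
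a contradiction. ∎

*Proof of Theorem 1(a).* Let $B$ be the matrix with entries $q(A,S)$, indexed by the vertices $A$ of $\mathcal A$ and $S$ of $\mathcal S$. Let
$$H=\begin{bmatrix}0&B\\B^T&0\end{bmatrix}.$$
Fix a large $k$. Label the weights and the products $\mu$ by their block, and for $l\in W_k$ define
$$m^A_l=\mu^A_k/\mu^A_l,\qquad m^S_l=\mu^S_k/\mu^S_l,\qquad m_l=m_l^Am_l^S,\qquad\omega^l=(m_l^Aw_A^l,\ m_l^Sw_S^l).$$
By (11), the three scalars lie in $[1/C,C]$. By (10), $\omega^l$ is nondecreasing in $l$. Using (6), for $i<j$ in $W_k$,
$$\|\omega^j-\omega^i\|_1+|m_j-m_i|\le C\tau(i,j). \tag{15}$$
Since $q$ is affine in each block, $Q(\omega^l)=m_lq(x^l)$. By (13), $H\omega^l\ge-C_1r_l\mathbf 1$ for a constant $C_1>0$.

Let $R\ge\max\{R_0,2\}$, and let $(i,j)$ be the $\eta$-excursion around $k$ at a level with $R/k\le\eta\le r_k/R$. Abbreviate $D=D(i,j)$. By (7), (9), (12) and (15),
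$$\begin{aligned}Q(\omega^i)-Q(\omega^j)&\ge m_jD-(m_j-m_i)h_i-C\eta^2\\&\ge D/C-C\tau(i,j)/k-C\eta^2\\&\ge D\,\big(1/C-2C/R-C/R^2\big).\end{aligned}$$
The constants do not depend on $R$. For large $R$, the right side is at least $D/(2C)>0$, so $\omega^i\ne\omega^j$. By (9) and (15) again,
$$Q(\omega^i)-Q(\omega^j)\ge\theta C_1\eta\,\|\omega^j-\omega^i\|_1,$$
with $\theta\in(0,1]$ independent of $k$, $\eta$ and $R$. Fix such an $R$ with $R\ge2/\theta$.

Let $J$ exceed the bound in Lemma 3, and suppose that $r_k\ge R^{J+1}/k$. The excursions $(i_s,j_s)$ at the levels $\eta_s=R^s/k$, $s=1,\dots,J$, are nested. The choices $\xi_s=\omega^{i_s}$, $\zeta_s=\omega^{j_s}$ and $\epsilon_s=C_1\eta_s$ then contradict Lemma 3. Hence $r_k<R^{J+1}/k$ for all large $k$. ∎

### 4.4. Hybrid Updates: The Two Possible Rates

Let $u\in\mathcal U$ be the PG block. For each vertex $v$ of the FW block, let $b_v(u)$ be the value of $q$ at the pair formed by $u$ and $v$. Each $b_v$ is affine, and $q(x^k)=\sum_vw_v^kb_v(u^k)$. We have
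$$b_v(u^k)\ge-Cr_k\ \text{ for all }v,\qquad|b_{v_k}(u^k)|\le Cr_k. \tag{16}$$
The first bound is (13). For the second, the derivative of $f$ toward $v_k$ is nonpositive at the point where $v_k$ was selected. That point is within $\mathcal O(r_k)$ of $x^k$, so (12) gives $b_{v_k}(u^k)\le Cr_k$.

For a face $\Phi$ of $\mathcal U$, define the polyhedral cone
$$K(\Phi)=\Big\{w\ge0:\ \sum_vw_vb_v\equiv0\text{ on }\Phi\Big\}.$$
Let $V(\Phi)$ be the union of the supports of its elements. Let $\Phi_k$ be the smallest face containing $u^k$, and put $V_k=V(\Phi_k)$. This partition of the vertices plays the role of the strictly complementary partition in linear programming.

**Lemma 4** *For all large $k$,*
$$w_v^k\le Cr_k\quad(v\notin V_k),\qquad|b_v(u^k)|\le Cr_k\quad(v\in V_k), \tag{17}$$
$$h_k=\sum_{v\notin V_k}w_v^kb_v(u^k)+\mathcal O(r_k^2). \tag{18}$$

*Proof.* The cone $\mathcal N_{\mathcal U}(u^k)$ is orthogonal to $\Phi_k-u^k$. By (8) and (12), the affine function $\sum_vw_v^kb_v$ is therefore $\mathcal O(r_k)$ at every vertex of $\Phi_k$.

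Hoffman's bound [18] says that the distance to the solution set of a feasible linear system is at most a constant times the largest violation. There are finitely many faces, so we obtain $\hat w\in K(\Phi_k)$ with $\|w^k-\hat w\|\le Cr_k$. This proves the first part of (17).

For each face, fix $w^*\in K(\Phi)$ with support $V(\Phi)$. For $\Phi=\Phi_k$ we have $\sum_vw_v^*b_v(u^k)=0$. Together with (16), this proves the second part of (17).

Finally,
$$\sum_{v\in V_k}w_v^kb_v(u^k)=\sum_{v\in V_k}(w_v^k-\hat w_v)\,b_v(u^k)=\mathcal O(r_k^2),$$
and (18) follows from (12). ∎

*Proof of Theorem 1(b).* Define a set $V_+$ of vertices as follows.

- Case I: $\Phi_k=\Phi$ for all large $k$. Let $V_+$ be the complement of $V(\Phi)$.
- Case II: $u^k\to\bar u$. By (16), every $b_v(\bar u)$ is nonnegative. Let $V_+=\{v:b_v(\bar u)>0\}$.

Put $\sigma_k=\sum_{v\in V_+}w_v^k$. In both cases $V_+\cap V_k=\emptyset$ for large $k$; in Case II this follows from (17). Lemma 4 then gives
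$$\sigma_k\lesssim r_k,\qquad h_k\le C\sigma_k+o(r_k). \tag{19}$$
In Case II, the second bound uses $b_v(u^k)\to0$ for $v\notin V_+$.

Choose $i<k<j$ in $W_k$ with $r_i,r_j\le R_0/k$. By (11), $\sigma_i\lesssim\sigma_k\lesssim\sigma_j$. Also $h_k\le h_i$. Applying (19) at $j$ and at $i$, we get
$$\sigma_k\lesssim1/k,\qquad kh_k\le Ck\sigma_k+o(1). \tag{20}$$
By (10), either $\sigma_k=0$ for all $k\ge k_0$, or $\sigma_k>0$ for all large $k$.

*Step 1: if $\sigma_k\equiv0$, the rate is geometric.* By (20), $kh_k\to0$. Then (11) gives $\mu_{2k}/\mu_k\to1$, so $\mu_k=k^{-o(1)}$. By (10), a vertex that ever has positive weight satisfies $w_v^k\gtrsim\mu_k$. Meanwhile $r_k\le\sqrt{h_{k-1}}\lesssim k^{-1/2}$.

By (17), every such vertex therefore belongs to $V_k$ for large $k$. Now (18) gives $h_k\le Cr_k^2=C(h_{k-1}-h_k)$. Thus $h_k$ decays geometrically, and so do $r_k$ and $g_k$.

In the remaining steps, $\sigma_k>0$ for large $k$.

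*Step 2: the lower bound.* Let $a_k=k\sigma_k$. By (10), (11) and (20),
$$a_{2k}\ge2a_k\exp\Big(-C\sqrt{Ca_k+o(1)}\Big).$$
Hence there is $a_*>0$ such that, for large $k$, $a_k\le a_*$ implies $a_{2k}\ge a_k$. By (11), we also have $a_l\ge a_k/C$ for $k\le l\le2k$. It follows that $a_{2k}\ge\min\{a_k,a_*/C\}$.

Thus $a_k$ is bounded away from zero along large powers of two, and then for all large $k$. By (19), $r_k\gtrsim1/k$. Therefore
$$g_k\gtrsim h_k=\sum_{l>k}r_l^2\gtrsim1/k.$$

*Step 3: a fixed set of light vertices.* We claim that some set $\mathcal L$ of vertices has the following two properties.

1. $w_v^k\lesssim1/k$ for $v\in\mathcal L$.
2. For every fixed $R$, and all sufficiently large $l$ with $r_l\le2R/l$, each vertex outside $\mathcal L$ belongs to $V_l$.

In Case I, take $\mathcal L=V_+$ and use (20).

In Case II, (16) shows that $v_k\notin V_+$ for large $k$. So $\sigma_k/\mu_k$ is eventually constant, and (20) with Step 2 gives $\mu_k=\Theta(1/k)$. Since $w_v^k/\mu_k$ is nondecreasing, each sequence $kw_v^k$ is either bounded or tends to infinity. Let $\mathcal L$ consist of the vertices for which it is bounded. The second property then follows from (17).

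*Step 4: the upper bound.* Put $\Lambda_l=\sum_{v\in\mathcal L}w_v^lb_v(u^l)$. The difference $\Lambda_l-\Lambda_{l-1}$ equals
$$\sum_{v\in\mathcal L}w_v^{l-1}\big[b_v(u^l)-b_v(u^{l-1})-\alpha_lb_v(u^l)\big],$$
plus the term $\alpha_lb_{v_l}(u^l)$ if $v_l\in\mathcal L$. The sum is $\mathcal O(r_l/l)$ by (6) and the first property. So is the extra term, by (16) and $\alpha_l\le w^l_{v_l}\lesssim1/l$. Hence
$$|\Lambda_l-\Lambda_{l-1}|\lesssim r_l/l. \tag{21}$$

Fix $R\ge R_0$, let $\eta=R/k$, and suppose that $r_k>\eta$ with $k$ large. Let $(i,j)$ be the $\eta$-excursion. The second property applies at $l=i$ and $l=j$. At these two indices, (17) and (18) give
$$h_l-\Lambda_l=-\sum_{v\in\mathcal L\cap V_l}w_v^lb_v(u^l)+\mathcal O(r_l^2)=\mathcal O(r_l/l+r_l^2)=\mathcal O(\eta^2).$$
Combining this with (21) and (9), we obtain
$$D(i,j)\le C\eta^2+C\tau(i,j)/k\le C\eta^2+(2C/R)\,D(i,j).$$
The constant $C$ does not depend on $R$, so we may take $R\ge4C$. Then $r_k^2\le D(i,j)\le2CR^2/k^2$. Thus $r_k\lesssim1/k$, whether or not $r_k>\eta$. Together with Step 2, this proves $g_k=\Theta(1/k)$. ∎

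### 4.5. Hybrid Updates: The General Case

*Proof of Theorem 1(c).* Let $b=(b_v)_v$. For $i<j$ in $W_k$,
$$q(x^i)-q(x^j)=\langle\nabla_uq(x^i),u^i-u^j\rangle+\langle w^i-w^j,b(u^j)\rangle.$$
By (6), (8) and (12), the first term is at most $Cr_i\tau(i,j)$.

For the second term, put $\lambda=\mu_j/\mu_i\ge1/C$. The vector $w^j-\lambda w^i$ is nonnegative, and its entries sum to $1-\lambda\le C\tau(i,j)$. By (12) and (16),
$$\lambda\langle w^i-w^j,b(u^j)\rangle=(1-\lambda)q(x^j)-\langle w^j-\lambda w^i,b(u^j)\rangle\le Cr_j\tau(i,j).$$
Using (12) once more,
$$D(i,j)\le C(r_i+r_j)\tau(i,j)+C(r_i^2+r_j^2).$$
Since $\tau(i,j)^2\le(j-i)D(i,j)$, Young's inequality gives a constant $C_2$ with
$$D(i,j)\le C_2(j-i)(r_i^2+r_j^2). \tag{22}$$

We finish with Widman's hole-filling device [19]. Let $E(n)=\sum_{|l-k|\le n}r_l^2$. For $1\le n\le k/4$, averaging provides $i\in[k-2n,k-n-1]$ and $j\in[k+n+1,k+2n]$ with
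$$r_i^2+r_j^2\le\big(E(2n)-E(n)\big)/n.$$
By (22), $E(n)\le D(i,j)\le4C_2\big(E(2n)-E(n)\big)$. Hence
$$E(n)\le\vartheta E(2n),\qquad\vartheta=\frac{4C_2}{1+4C_2}<1.$$
Iterate over $n=1,2,4,\dots$ up to $k/4$, and use $\sum_{l\in W_k}r_l^2\lesssim1/k$. This gives $r_k^2\le E(1)\lesssim\vartheta^{\log_2k}/k$. Part (c) follows with $\gamma=\frac12\log_2(1/\vartheta)$. ∎

## 5. TIGHTNESS

The order $1/k$ is not an artifact of the proof. The mechanism below is the classical zigzag of Canon and Cullum [13]. We check that it occurs under the hypotheses of Theorem 1.

**Proposition 1** *Let $M=L=3$, $N=2$, $F=(1,0,0)$ and $G=\frac13\mathbf 1$. There are a nonempty open set of data and a nonempty relatively open set of starting points with the following property. If $\pi(y)\ne0$, then FWiBCD and both hybrids, with any $\delta\ge0$, satisfy (ND) and $\limsup_kkg_k>0$.*

*Proof.* Fix $a>0$, and first take
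$$Y_{\rm M}=(-a,\ 1+a,\ \tfrac12),\qquad Y_{\rm H}=(\tfrac12,\tfrac14,\tfrac14)^T.$$
The entries of $FAS$ lie in $[0,1]$, so $f\ge a^2$. Equality holds exactly when $FAS=(0,1,\frac12)$ and $ASG=Y_{\rm H}$. Up to exchanging the two endmembers, this forces the first row of $A$ to be $(0,1)$ and the second row of $S$ to be $(0,1,\frac12)$. Each remaining row of $A$ must have mean $\frac14$, which is feasible.

Thus neither block of a minimizer is a 0–1 matrix. At a minimizer with this labeling, $\partial f/\partial A_{11}=a$. The derivative of $f$ when the first column of $S$ moves along $e_2-e_1$ also equals $a$.

By compactness, the set of minimizers has a neighborhood in $\mathcal X$ with two properties. Neither block is a 0–1 matrix there, and the component of each block gradient parallel to its feasible set has norm at least $a/2$. For nearby data and $x^0$ near a minimizer, the sublevel set $\{x\in\mathcal X:f(x)\le f(x^0)\}$ lies in this neighborhood. Take such an $x^0$ in the relative interior of $\mathcal X$.

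Then (ND) holds, and no FW step has $\alpha_k=1$. At time $k$, an FW block is a convex combination in which its initial value has weight $\prod_{l\le k}(1-\alpha_l)\gtrsim\mu_k$. It is therefore the center of a feasible relative ball of radius $\gtrsim\mu_k$, and so $g_k\gtrsim\mu_k$.

If $g_k=o(1/k)$, then (7) gives $kh_k\to0$, and (11) gives $\mu_k=k^{-o(1)}$. This contradicts $g_k\gtrsim\mu_k$. ∎

## 6. CONCLUSION

For almost all data and under (ND), the FW gap of FWiBCD is $\mathcal O(1/k)$ at the last iterate. The same holds for the hybrids when the PG block converges or its active set settles, and in that case the rate is either geometric or exactly of order $1/k$. For the remaining hybrid runs we proved only $\mathcal O(k^{-1/2-\gamma})$, and whether $\mathcal O(1/k)$ holds there is open. We make no claim for the exceptional data, which may include noiseless measurements.
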